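# Online Prediction by Roulette: The Price of Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential weighting can be run privately because each expert computes its own weight, and the only joint step is a roulette played with those weights. We ask whether a scheme of this form can track a best expert that changes over time. Let $R_0$ be the regret against a fixed expert, and $R_1$ the regret against a comparator that switches once. We prove that $R_0^2R_1=\Omega(T\ln N)$ for $N$ experts and $T$ rounds, whatever deterministic functions turn the experts' own losses into weights. Thus optimal static regret forces linear tracking regret. The minimax regret with $S$ switches is $\Theta((ST^2\ln N)^{1/3})$, whereas unrestricted algorithms achieve $\tilde O(\sqrt{ST})$. For logarithmic loss the gap is exponential. We also determine, up to a logarithmic factor, how the regret falls when information is disclosed periodically. Finally, we show that for two experts a shared secret seed removes the obstacle.

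## 1. Introduction

In prediction with expert advice, a learner follows one of $N$ experts in each of $T$ rounds. Sakuma and Arai (2010) studied this problem when the parties must hide their losses and predictions from each other. They observed that exponential weighting splits into two parts. Each expert updates a weight from its own losses. Then a cryptographic protocol, the *oblivious roulette*, selects an expert with probability proportional to its weight. The experts learn nothing, and the regret remains $O(\sqrt{T\ln N})$.

The roulette accepts any weights, so it is natural to ask which other guarantees it can deliver. We consider tracking, where the learner competes with a sequence of experts. Both applications proposed by Sakuma and Arai call for it.

**Markets with a change of regime.** Several investors pool confidential forecasts. One has the best model before a crash and another has the best model after it. Each knows only its own record. Can they choose their weights so that the roulette follows first one and then the other?

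**Surveillance with periodic reports.** Hospitals pool outbreak forecasts, and the best-informed hospital changes as the disease spreads. They may release a report every $n$ days. How frequent must the reports be, and what must they contain?

The standard tracking algorithm, fixed share, gives every expert a fraction of the total weight in each round. That total depends on the other experts' losses. An isolated expert can still discount old losses, test for change points, or combine many time scales. We show that no such device improves the minimax rate obtained by restarting exponential weighting on a fixed schedule.

*Table 1.* Regret against a comparator with one switch. A tilde hides logarithmic factors.

| Scheme | Disclosure | Linear loss | Log loss |
|---|---|---|---|
| Exponential weighting | none | $\Theta(T)$ | $\Theta(T)$ |
| Fixed share | every round | $O(\sqrt{T\ln (NT)})$ | $O(\ln (NT))$ |
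| Best roulette (Theorem 3) | none | $\Theta((T^2\ln N)^{1/3})$ | $\Theta(\sqrt{T\ln N})$ |
| Best roulette (Theorem 3) | every $n$ rounds | $\tilde\Theta(\sqrt T+(nT)^{1/3})$ | $\tilde\Theta(\sqrt n)$ |
| Shared seed, $N=2$ (Theorem 4) | none | $O(\sqrt T\ln T)$ | not studied |

### 1.1. Related Work

Fixed share is due to Herbster and Warmuth (1998); see also Cesa-Bianchi et al. (2012). Particular families of algorithms are known to track poorly. Guzmán et al. (2021) show that a broad class of follow-the-regularized-leader methods can never substantially outperform the best fixed expert, and hence cannot track. That argument does not extend to our class, which contains discounted and restarted schemes that can outperform every fixed expert by $\Omega(T)$. For arbitrary functions of the experts' own losses, we know of no earlier tracking lower bound beyond those that hold for all algorithms.

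Even-Dar et al. (2008) studied regret to the average expert, and proved lower bounds for algorithms that depend on differences of cumulative losses. Regret to the average is also the quantity that our environment drives up. Work on distributed experts (Kanade et al., 2012; Woodruff & Zhou, 2026) limits communication between sites that hold different rounds or different parts of each loss. Here each party holds one expert, and the restriction is on how the parties' inputs are combined.

### 1.2. Our Contribution

We define *$n$-local schemes*, in which everything may be disclosed once every $n$ rounds and nothing in between (Section 3). Our main result is that every such scheme satisfies

$$R_0^2R_1=\Omega(nT\ln N)\ \text{ for linear loss},\qquad R_0R_1=\Omega(n\ln N)\ \text{ for log loss}$$

(Section 5.1). The weight functions need not be continuous, monotone, symmetric or time-invariant.

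We then give a scheme that attains both trade-offs, up to constants when $n=T$ and up to a logarithmic factor otherwise (Section 5.2). Its only disclosure is to tell each expert its own average selection probability. Together these results give the minimax regret for $S$ switches (Section 5.3). Section 6 shows that the restriction to deterministic weights cannot simply be dropped.

## 2. Preliminaries

In round $t$ the learner chooses a probability vector $\boldsymbol p_t$ as a function of past losses. Then expert $i$ suffers $\ell_{i,t}\in[0,1]$. We consider two losses for the learner:

$$\text{linear loss: }\sum_i p_{i,t}\ell_{i,t},\qquad\qquad \text{log loss: }-\ln\sum_i p_{i,t}e^{-\ell_{i,t}}.$$

The first is the expected loss of the selected expert. The second is the logarithmic loss of the mixture forecast when expert $i$ assigns probability $e^{-\ell_{i,t}}$ to the outcome. By Jensen's inequality, the first is at least the second.

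The regret $R_S$ is the supremum, over loss sequences and over comparators $i_1,\dots,i_T$ with at most $S$ switches, of the learner's total linear loss minus $\sum_t\ell_{i_t,t}$. We write $R_S^{\log}$ for the same quantity under log loss. These quantities also bound the regret on every prefix, since a sequence can be completed with zeros.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. A bar denotes an average over experts. We assume $2\le N\le e^T$ throughout. Every learner satisfies the standard bounds

$$R_0\gtrsim\sqrt{T\ln N},\qquad R_0^{\log}\gtrsim\ln N,\qquad T\ge R_0\ge R_0^{\log}\ge 1/3. \tag{1}$$

To see this, let $d=\min\{T,\lfloor\log_2N\rfloor\}$ and label the experts by $d$-bit strings, using every string. Play $d$ phases, and in phase $j$ split the experts into two sides by their $j$-th bit. For linear loss, use phases of length $\lfloor T/d\rfloor$, and in each round give loss 1 to a random side and 0 to the other. For log loss, use one round per phase and give loss 1 to the more probable side, which costs the learner more than $1/3$.

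## 3. Locality in Online Prediction

### 3.1. Local Schemes

Fix $1\le n\le T$ and divide time into *epochs* of $n$ rounds. The last epoch may be incomplete. The *record* of an expert is the list of its losses so far in the current epoch.

**Definition 1.** *($n$-local scheme) A scheme is $n$-local if*

$$p_{i,t}=\frac{w_{i,t}}{\sum_k w_{k,t}},\qquad w_{i,t}=e^{\phi_{i,t}},$$

*where the rating $\phi_{i,t}\in\mathbb R$ is an arbitrary deterministic function of $i$, $t$, the record of expert $i$, and the losses of all experts in earlier epochs.*

A 1-local scheme is any learner with positive probabilities. A $T$-local scheme is a roulette with no disclosure. Examples are exponential weighting with any preset learning rates, its sliding-window and restarted versions, and the pure forgetting-factor update of dynamic model averaging (Raftery et al., 2010).

**Remark 1.** For $N\ge3$ and positive probabilities, $T$-locality is equivalent to independence of irrelevant alternatives in the sense of Luce (1959): the ratio $p_{i,t}/p_{j,t}$ depends only on the records of $i$ and $j$. Indeed, under this condition one can take $\phi_i(x_i)=\ln[p_i(x_i,0)\,p_k(0)/p_k(x_i,0)]$ for any $k\ne i$, where $0$ denotes all-zero records.

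### 3.2. Our Approach

We outline the lower bound for linear loss. It has three steps.

First, small static regret forces a wide range of ratings. The scheme must separate about $n/R_0$ levels of average loss. Consecutive levels must differ in rating by $\ln N$, because one good expert has to outweigh all the others. The range is therefore at least $\Lambda\approx(n/R_0)\ln N$.

Second, small tracking regret forces a rating to cross this range within about $R_1$ rounds. An expert does not know where its rivals stand, so it must be able to overtake any of them.

Third, ratings that move this quickly also respond to noise. An environment that gives extra loss to highly rated experts then causes regret of about $\Lambda/R_1$ per round. Hence $R_0\gtrsim T\Lambda/R_1$.

The difficulty is that an arbitrary rating function may recognize which of these tests it is facing, or may concentrate its movement in rare jumps. We therefore build all three tests on a single random environment.

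## 4. Probabilistic Tools

### 4.1. Adding Unreliable Gaps

The first lemma adds up many gaps even though a few of them may be very negative. Its dyadic argument is in the spirit of the sortedness test of Ergün et al. (2000).

**Lemma 1.** *Let $M\ge2$ be a power of two and let $D>0$. Let $d(j,k)$, for $0\le j<k\le M$, be random variables with $d(j,l)\ge d(j,k)+d(k,l)$ and $\Pr[d(j,k)\le D]\le\rho/(k-j)$. Then $\Pr[d(0,M)<MD/2]\le8\rho$.*

*Proof.* Call a dyadic interval $[j,k]$ *sound* if $d(j,k)>D$. Call a unit interval *good* if both halves of every longer dyadic interval containing it are sound. A unit interval fails to be good with probability at most $\sum_{h\ge0}2\rho/2^h=4\rho$. By Markov's inequality, at least $M/2$ are good with probability at least $1-8\rho$.

We claim that a sound interval containing $r$ good unit intervals has $d\ge rD$. This is clear for unit intervals and for $r=0$. Otherwise both halves are sound, and the claim follows by induction. Finally, if any unit interval is good, then both halves of $[0,M]$ are sound, and so is $[0,M]$. □

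### 4.2. The Cost of Unequal Weights

For $X\in\mathbb R^N$ define

$$\Gamma(X)=\ln\Big(\frac1N\sum_ie^{X_i}\Big)-\bar X\ \ge 0 .$$

Write $[x]_a^b$ for $x$ clipped to $[a,b]$.

**Lemma 2.** *Let $p_i\propto e^{\phi_i}$ on any nonempty finite set. Let $g_i=[(\phi_i-\theta)/\Lambda]_0^1$ for some $\theta\in\mathbb R$, and let $0<a\le\Lambda$. Then*

$$-\ln\sum_ip_ie^{-ag_i}\ \ge\ a\bar g+\frac a\Lambda\,\Gamma(\Lambda g).$$

*Proof.* Let $q_i\propto e^{\Lambda g_i}$. The ratio $p_i/q_i$ is nondecreasing in $\phi_i$, and $e^{-ag_i}$ is nonincreasing. Chebyshev's association inequality and then Jensen's inequality give

$$\sum_ip_ie^{-ag_i}\le\sum_iq_ie^{-ag_i}\le\Big(\sum_iq_ie^{-\Lambda g_i}\Big)^{a/\Lambda}.$$

The last sum equals $\exp(-\Lambda\bar g-\Gamma(\Lambda g))$. □

The next lemma says that a small change of distribution can move independent ratings far only if they are spread out.

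**Lemma 3.** *Let $N\ge2$. Let $P=\bigotimes_iP_i$ and $Q=\bigotimes_iQ_i$ be finitely supported laws of $X\in\mathbb R^N$, with $\mathrm{KL}(Q_i\|P_i)\le\kappa\le\frac1{10}\ln N$ for all $i$. Then*

$$\mathbb E_Q\bar X-\mathbb E_P\bar X\ \lesssim\ \mathbb E_P\Gamma+\mathbb E_Q\Gamma+\kappa .$$

*Proof.* Put $\gamma=\mathbb E_P\Gamma+\mathbb E_Q\Gamma$ and $H(x)=\min\{x^2,|x|\}$. We use $H(x+y)\le4H(x)+4H(y)$ and $|x|\le1+H(x)$. The convex function $h(x)=\ln\cosh(x/2)$ satisfies $h\asymp H$.

The mean of $e^{X_i}$ is the mean of $(e^{X_i}+e^{X_k})/2$ over pairs $i\neq k$. Concavity of the logarithm gives

$$\Gamma(X)\ge\frac1{N(N-1)}\sum_{i\ne k}h(X_i-X_k).$$

Let $\alpha_i$ and $\beta_i$ be the averages over $k\ne i$ of $\mathbb E_PX_k$ and $\mathbb E_QX_k$, respectively. Define

$$V_i=\mathbb E_PH(X_i-\alpha_i)+\mathbb E_QH(X_i-\beta_i).$$

Independence and Jensen's inequality for $h$ give $\bar V\lesssim\gamma$.

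Case 1 ($\kappa\le1/2$). By Pinsker's inequality, the measure $\min(P_i,Q_i)$ has mass at least $1/2$. Integrating $H(\alpha_i-\beta_i)\le4H(x-\alpha_i)+4H(x-\beta_i)$ against it gives $H(\alpha_i-\beta_i)\le8V_i$. Hence $H(X_i-\alpha_i)$ has expectation $O(V_i)$ under both laws.

Let $\psi=[X_i-\alpha_i]_{-1}^1$. Both $\psi^2$ and $|X_i-\alpha_i-\psi|$ are at most $H(X_i-\alpha_i)$. Since $\sum_x(\sqrt{Q_i(x)}-\sqrt{P_i(x)})^2\le\kappa$, Cauchy–Schwarz gives

$$\mathbb E_Q\psi-\mathbb E_P\psi\le\sqrt{2\kappa(\mathbb E_P\psi^2+\mathbb E_Q\psi^2)}\lesssim\kappa+V_i .$$

So $\mathbb E_QX_i-\mathbb E_PX_i\lesssim\kappa+V_i$. Averaging over $i$ proves this case.

Case 2 ($\kappa>1/2$). Put $x_P=\mathbb E_P\bar X$, $x_Q=\mathbb E_Q\bar X$ and $D=2(1+\bar V)$, so that $D\lesssim\kappa+\gamma$. The number $x_Q$ is a convex combination of $\beta_i$ and $\mathbb E_QX_i$. Therefore

$$\mathbb E_Q|X_i-x_Q|\le2\,\mathbb E_Q|X_i-\beta_i|\le2(1+V_i).$$

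The same argument under $P$ gives $\mathbb E_P|\bar X-x_P|\le D$.

Let $\tau=x_Q-2D$, and let $I$ be a uniform index. Markov's inequality gives $Q(X_I\ge\tau)\ge1/2$. Put $\pi=P(X_I\ge\tau)$. Data processing gives $\kappa\ge\frac12\ln(1/\pi)-\ln2$. Thus $\pi\ge e^{-2\kappa}/4$, and $N\pi\ge e^{8\kappa}/4>8$.

By Chebyshev's inequality, with $P$-probability at least $1/2$, at least $N\pi/2$ coordinates are at least $\tau$. On that event,

$$\tau+\ln(\pi/2)-x_P\le\Gamma(X)+|\bar X-x_P|.$$

The right side is nonnegative and has $P$-expectation at most $\gamma+D$. So the constant on the left is at most $2(\gamma+D)$. It follows that $x_Q-x_P\le4D+2\gamma+2\kappa+\ln8\lesssim\gamma+\kappa$. □

## 5. Tracking with Local Schemes

### 5.1. The Lower Bound

**Theorem 1.** *Every $n$-local scheme satisfies*

$$R_0^2\,R_1\gtrsim nT\ln N,\qquad R_0^{\log}R_1^{\log}\gtrsim n\ln N .$$

*The first inequality holds even if all losses are restricted to $\{0,1\}$.*

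In particular, a $T$-local scheme with $R_0=O(\sqrt{T\ln N})$ has $R_1=\Omega(T)$.

*Proof.* Fix one of the two losses and drop the superscript. By (1), the result holds if $R_1\ge c_0n$, where $c_0$ is a small universal constant. So assume $R_0\le R_1<c_0n$. Put $m=1$ for linear loss, and $m=\lceil T/R_0\rceil\le2T/R_0$ for log loss. Both claims follow from

$$mR_1\gtrsim nT\ln N/R_0^2. \tag{2}$$

Let $c_1$ be a small universal constant, determined in Steps 1 and 3. Let $M$ be the largest power of two not exceeding $c_1n/R_0$, and set

$$s=\lceil4000R_1\rceil,\qquad K=\lfloor c_1T/R_0\rfloor,\qquad\Lambda=\tfrac12M\ln N .$$

We choose $c_0$ after $c_1$, so that $s\le n$, $M\ge2$ and $K\ge1$. Split the experts into halves $A$ and $B$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Each has at least $N/3$ members.

**A surrogate loss.** In every random sequence below, given the past and all auxiliary choices, the losses are independent with $m\ell_{i,t}\sim\mathrm{Binomial}(m,\mu_{i,t})$. We specify only the means $\mu_{i,t}$. Define

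$$z_t=-\ln\sum_ip_{i,t}e^{-\mu_{i,t}}.$$

The conditional expectation of the linear loss is at least $z_t$. That of the log loss is at least $z_t-1/(8m)$, by Jensen's inequality and Hoeffding's lemma. So for any comparator $I_t$ drawn in advance with at most $S\le1$ switches, and any $t'\le T$,

$$\mathbb E\sum_{t\le t'}(z_t-\mu_{I_t,t})\le2R_S. \tag{3}$$

Also, if $\mu_{k,t}\ge\mu_{i,t}+d$ for all $k\ne i$, where $0\le d\le1$, then

$$z_t-\mu_{i,t}\ge(1-p_{i,t})(1-e^{-d})\ge(1-p_{i,t})\,d/2. \tag{4}$$

**The environment.** Divide each complete epoch into $\lfloor n/s\rfloor$ *blocks* of $s$ rounds, and call these rounds *active*. All other rounds have zero losses. There are at least $n/2$ active rounds per complete epoch, and at least $T/4$ in total.

Each block draws an independent *base value* $\omega$. With probability $1/4$ each, $\omega$ is set to $1/4$, $1/2$ or $3/4$. With the remaining probability, it is uniform on the grid

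$$\omega_k=\frac14+\frac k{2K},\qquad k=0,\dots,K.$$

We construct the *real* losses epoch by epoch. The *context* of a block consists of the real losses in earlier epochs and the base values of earlier blocks in its own epoch.

A *shadow record with offset $u$*, where $|u|\le1/10$, starts at the beginning of the epoch and has mean $\omega+u$ in each block. For an active round $t$, condition on the context of its block and set that block's base value to $1/2$. Let $\theta^A_t(u)$ be the lower median of the rating at time $t$ of a uniform member of $A$ with such a record. Define $\theta_t^B(u)$ in the same way. Let $\theta^-_t(u)$ and $\theta^+_t(u)$ be the smaller and the larger of the two. These numbers depend only on $t$, $u$ and the context.

The *real record* of expert $i$ has means

$$\mu_{i,t}=\omega+\frac{g_{i,t}}{20},\qquad g_{i,t}=\left[\frac{\phi_{i,t}-\theta_t^+(1/10)}{\Lambda}\right]_0^1. \tag{5}$$

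Two properties of (5) are essential. First, by locality, the records of different experts are independent given the context and $\omega$. Second, the map from a record to $g_{i,t}$ does not depend on the current $\omega$.

Lemma 2 shows that in each active round of the real sequence,

$$z_t-\bar\mu_t\ge\frac{\Gamma(\Lambda g_t)}{20\Lambda}\ge0. \tag{6}$$

**Hybrids.** Fix a complete epoch. A *hybrid* uses the real losses before this epoch. Within the epoch, it gives real records to some experts and shadow records to the others. By locality, an expert's rating is unaffected by which records the others receive.

Let $r_A$ and $r_B$ be the expected sums of $z_t-\mu_{I,t}$ before the epoch, for $I$ uniform in $A$ and in $B$. By (6), $|A|r_A+|B|r_B\ge0$. By (3), both are at most $2R_0$. Hence both are at least $-4R_0$.

The initial expert of every comparator below is independent of the earlier epochs, and its law is a mixture of these two uniform laws. So (3) gives

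$$\mathbb E\sum_{t\text{ in the epoch},\ t\le t'}(z_t-\mu_{I_t,t})\le6R_S. \tag{7}$$

We write $\Pr^*$ and $\mathbb E^*$ when $t$ is also drawn uniformly from the active rounds of the epoch.

**Step 1: the range is wide.** Let $u<v$. Give a uniform $I\in A$ a shadow record with offset $u$, and give all other experts offset $v$. Condition on a context with $\theta_t^A(u)\le\theta^B_t(v)+\ln N$, and on $\omega=1/2$.

With probability at least $1/2$, we have $\phi_{I,t}\le\theta^A_t(u)$. The fraction of $B$ rated at least $\theta_t^B(v)$ is independent of this event and has mean at least $1/2$. So this fraction is at least $1/4$ with probability at least $1/3$. When both events occur,

$$\sum_{k\in B}w_{k,t}\ge\frac N{12}e^{\theta^B_t(v)}\ge\frac{w_{I,t}}{12}.$$

Thus the conditional expectation of $1-p_{I,t}$ is at least $1/78$. The event $\omega=1/2$ is independent of the context and has probability at least $1/4$. Using (4), and (7) with the fixed comparator $I$, we obtain

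$$\Pr{}^*\big[\theta^A_t(u)\le\theta^B_t(v)+\ln N\big]\lesssim\frac{R_0}{n(v-u)}.$$

The same holds with $A$ and $B$ exchanged. To compare a half with itself, pass through the other half at offset $(u+v)/2$. A union bound then gives

$$\Pr{}^*\big[\theta^-_t(u)-\theta^+_t(v)\le\ln N\big]\lesssim\frac{R_0}{n(v-u)}.$$

Let $u_j=-1/10+j/(5M)$ and $d(j,k)=\theta_t^-(u_j)-\theta^+_t(u_k)$. These variables are superadditive because $\theta^-\le\theta^+$. For small enough $c_1$, we have $\Pr^*[d(j,k)\le\ln N]\le1/(32(k-j))$. Lemma 1 yields

$$\Pr{}^*\big[\theta^-_t(-1/10)-\theta^+_t(1/10)<\Lambda\big]\le1/4. \tag{8}$$

**Step 2: real ratings cross the range.** Fix a block. We use two hybrids that stop at its end. Earlier blocks have their usual random base values. In the fixed block, shadow records use base value $1/2$, while real records use a different value.

*Falling.* Give a uniform $I\in B$ a shadow record with offset $1/10$. Give all others real records, with base value $3/4$ in the fixed block. The comparator follows a uniform $I'\ne I$ until this block begins, and then follows $I$.

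In earlier blocks of the epoch, the mean of $I$ exceeds every real mean. Lemma 2, applied to the experts other than $I$, then shows that $z_t$ is at least their average mean. So these blocks contribute a nonnegative amount to (7). In the fixed block, $I$ is better than all others by at least $1/10$. Hence (4) and (7) give

$$\sum_{t\text{ in the block}}\mathbb E(1-p_{I,t})\le120R_1. \tag{9}$$

Given the context, $\phi_{I,t}\le\theta^B_t(1/10)$ holds with probability at least $1/2$, independently of the records in $A$. If also $g_{k,t}>0$ for some $k\in A$, then $1-p_{I,t}\ge1/2$. So the probability that such a $k$ exists, averaged over the block, is at most $480R_1/s<1/8$. Exchanging the halves and averaging over blocks gives

$$\mathbb E^*[\bar g_t\mid\omega=3/4]\le1/8.$$

*Rising.* Give a uniform $I\in A$ a real record, with base value $1/4$ in the fixed block. Give all others shadow records with offset $-1/10$. The comparator follows a uniform member of $B$ until the block begins, and then follows $I$.

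In earlier blocks of the epoch, the comparator has the smallest mean. In the fixed block, it is better than all others by at least $1/10$. So (9) holds again.

Given the context, some member of $B$ is rated at least $\theta_t^B(-1/10)$ with probability at least $1/2$, independently of $I$ and its record. As before, the event $\phi_{I,t}<\theta_t^-(-1/10)$ has average probability less than $1/8$. Outside this event and the event in (8), we have $g_{I,t}=1$. Exchanging the halves gives $\mathbb E^*[\bar g_t\mid\omega=1/4]\ge5/8$.

For the real sequence, we conclude that

$$\mathbb E^*[\bar g_t\mid\omega=\omega_0]-\mathbb E^*[\bar g_t\mid\omega=\omega_K]\ge1/2. \tag{10}$$

**Step 3: crossing is costly.** Fix a context and a round $t$. Compare the laws of one real record under the current base values $\omega_k$ and $\omega_{k+1}$. They agree before the block. Within the block, given the same past, the two means lie in $[1/4,4/5]$ and differ by exactly $1/(2K)$.

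We have $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$. By the chain rule, the divergence between the two records is at most

$$\kappa=2ms/K^2.$$

By data processing, the same bound holds for $\Lambda g_{i,t}$.

If $\kappa>\frac1{10}\ln N$, then $ms\gtrsim K^2\ln N\gtrsim T^2\ln N/R_0^2$. Since $s\asymp R_1$ and $n\le T$, this gives (2).

Otherwise, apply Lemma 3 to $X=\Lambda g_t$ for each pair of neighbouring grid points. Sum over the pairs, and average over $t$ and the context. With $\Gamma_k=\mathbb E^*[\Gamma(\Lambda g_t)\mid\omega=\omega_k]$, inequality (10) gives

$$\Lambda\le C\Big(\sum_{k=0}^K\Gamma_k+K\kappa\Big),$$

where $C$ is a universal constant that does not depend on $c_1$.

Suppose that $K\kappa\le\Lambda/(2C)$. Then $\sum_k\Gamma_k\ge\Lambda/(2C)$ in every complete epoch. Each grid point has probability at least $1/(8K)$. Apply (3) to the real sequence with a uniformly chosen fixed expert, and use (6):

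$$2R_0\ge\frac T4\cdot\frac1{20\Lambda}\cdot\frac1{8K}\cdot\frac\Lambda{2C}\ge\frac{R_0}{1280\,Cc_1}.$$

This is false for small enough $c_1$. Hence $K\kappa>\Lambda/(2C)$, and so $ms\gtrsim K\Lambda\gtrsim nT\ln N/R_0^2$. This proves (2). □

### 5.2. Anchored Forgetting

The matching scheme is shown in Fig. 1. It combines geometric forgetting toward a reference distribution (Kulhavý & Zarrop, 1993) with a reference formed by averaging past strategies, an idea of Bousquet and Warmuth (2002).

> **Anchored forgetting**
>
> Parameters: $\eta>0$, $2\le s\le2n$, and $\alpha=n/(2T)$.
>
> 1. Expert $i$ starts with weight $w_{i,1}=1/N$ and anchor $\pi_{i,1}=1/N$.
> 2. In round $t$ of epoch $k$, the parties play the roulette. Expert $i$ then sets
> $$w_{i,t+1}=\big(w_{i,t}e^{-\eta\ell_{i,t}}\big)^{1-1/s}\,\pi_{i,k}^{1/s}.$$
> 3. Between epochs $k$ and $k+1$, expert $i$ is told the average $q_{i,k}$ of $p_{i,t}$ over epoch $k$. It sets $\pi_{i,k+1}=(1-\alpha)q_{i,k}+\alpha/N$.

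*Figure 1.* An $n$-local scheme. When $n=T$, nothing is disclosed.

**Theorem 2.** *Let $\lambda=\ln(2NT/n)$. For every $S\ge0$, anchored forgetting satisfies*

$$R_S\le\frac{\eta T}8+2Ss+\frac{12(S+1)n\lambda}{\eta s}.$$

*With $\eta=1$, it satisfies $R_S^{\log}\le2Ss+12(S+1)n\lambda/s$.*

*Proof.* Let $h_t=-\eta^{-1}\ln\sum_jp_{j,t}e^{-\eta\ell_{j,t}}\in[0,1]$. Fix $i$, and put $a_t=-\ln p_{i,t}\ge0$ and $b_k=-\ln\pi_{i,k}\in[0,\lambda]$.

The numbers $p_{j,t}e^{\eta(h_t-\ell_{j,t})}$ sum to one. By Hölder's inequality, their weighted geometric means with the anchors sum to at most one. Hence

$$a_{t+1}\le(1-1/s)\big(a_t-\eta(h_t-\ell_{i,t})\big)+b_k/s .$$

By induction, $a_t\le\lambda+\eta s$. Rearranging the same inequality gives

$$(1-1/s)\,\eta\,(h_t-\ell_{i,t})\le a_t-a_{t+1}+(b_k-a_t)/s. \tag{11}$$

Over a complete epoch $k$, the average of $a_t$ is at least $-\ln q_{i,k}\ge b_{k+1}-2\alpha$. (For the last epoch, define $b_{k+1}$ by the same formula.) So the sum of $b_k-a_t$ over this epoch is at most $n(b_k-b_{k+1}+2\alpha)$.

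Now sum (11) over an interval $J$. The complete epochs inside $J$ telescope. At most $2n$ rounds remain, and each has $b_k-a_t\le\lambda$. Since $s\ge2$,

$$\sum_{t\in J}(h_t-\ell_{i,t})\le2s+\frac2\eta\Big(\lambda+\frac{3n\lambda+2\alpha|J|}s\Big).$$

The term $2s$ is absent if $J$ starts at round 1, because $a_1\le\lambda$. Add this bound over the comparator's intervals, using $2\alpha T=n$, $s\le2n$ and $\lambda\ge1$. Finally, $h_t$ is the log loss when $\eta=1$, and the linear loss is at most $h_t+\eta/8$ by Hoeffding's lemma. □

**Remark 2.** For any $r\ge\sqrt{T\lambda}$, take $\eta=r/T$ and $s=\max\{2,nT\lambda/r^2\}$. Then

$$R_0\lesssim r,\qquad R_1\lesssim r+nT\lambda/r^2.$$

For any $r\ge\lambda$, take $\eta=1$ and $s=\max\{2,n\lambda/r\}$. Then

$$R_0^{\log}\lesssim r,\qquad R_1^{\log}\lesssim r+n\lambda/r.$$

Since $R_1\ge R_0$ always holds, Theorem 1 is tight along the whole trade-off curve, apart from the difference between $\lambda$ and $\ln N$.

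### 5.3. Minimax Tracking Regret

**Theorem 3.** *Let $1\le S\le T/(8\ln N)$ and $\nu=\min\{n,T/S\}$. Every $n$-local scheme satisfies*

$$R_S\gtrsim\sqrt{ST\ln N}+(S^2\nu T\ln N)^{1/3},\qquad R_S^{\log}\gtrsim S\ln N+S\sqrt{\nu\ln N}.$$

*If $n\ge T/S$, each bound is attained up to a constant. Otherwise, each is attained up to a constant with $\ln N$ replaced by $\ln(2NT/n)$. In particular, without disclosure,*

$$\inf R_S\asymp(ST^2\ln N)^{1/3},\qquad\inf R_S^{\log}\asymp\sqrt{ST\ln N}.$$

*Proof.* Let $q=\lceil S/2\rceil$ and $E=\lfloor T/n\rfloor$. We choose $q$ disjoint segments of a common length $T'$.

- If $q\le E$, each segment consists of $\lfloor E/q\rfloor$ consecutive complete epochs. Put $n'=n$.
- If $q>E$, cut each complete epoch into $\lceil q/E\rceil$ pieces of length $T'=\lfloor n/\lceil q/E\rceil\rfloor$, and keep $q$ pieces. Put $n'=T'$.

In both cases $T'\ge T/(8S)\ge\ln N$ and $n'\ge\nu/8$. Rounds outside the segments have zero losses.

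Once the earlier losses are fixed, the scheme restricted to a segment is $n'$-local with horizon $T'$. Apply Theorem 1, (1) and $R_0\le R_1$ to this restriction. Some losses on the segment give one-switch regret of order at least

$$\sqrt{T'\ln N}+(n'T'\ln N)^{1/3}.$$

For log loss the corresponding order is $\ln N+\sqrt{n'\ln N}$. Choose such losses segment by segment. The concatenated comparator has at most $2q-1\le S$ switches, which proves the lower bounds.

For $n\ge T/S$, restart exponential weighting every $s$ rounds. A period containing a switch costs at most $s$. Any other period costs $O(\sqrt{s\ln N})$ for linear loss, or $\ln N$ for log loss. Take $s=\lceil(T/S)^{2/3}(\ln N)^{1/3}\rceil$ or $s=\lceil\sqrt{(T/S)\ln N}\rceil$, respectively.

For $n<T/S$, use Theorem 2. Optimizing $\eta$ gives $R_S\lesssim\sqrt{STn\lambda/s}+Ss$. Take $s=(nT\lambda/S)^{1/3}$ for linear loss and $s=\sqrt{n\lambda}$ for log loss, each clipped to $[2,2n]$. □

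**Application to Examples.** For the investors, a single change of regime raises the minimax regret of a roulette from order $T^{1/2}$ to order $T^{2/3}$. For the hospitals, consider linear loss and $S$ changes. Up to about $S$ evenly spaced reports bring no improvement in order, even if they reveal everything. About $\sqrt{ST}$ reports are necessary and sufficient to recover the rate of fixed share, up to logarithmic factors. Each report need only tell each hospital one number.

## 6. Shared Randomness and Discussion

The environment (5) computes the ratings, which it can do because they are deterministic. Suppose instead that the experts agree on a secret random seed before the first round and never communicate again. For two experts, this changes the exponent.

**Theorem 4.** *Let $N=2$ and $1\le S<T$. There is a distribution over $T$-local schemes whose expected linear regret against $S$ switches is $O(\sqrt{ST}\ln T)$ on every fixed loss sequence.*

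The proof is in the Appendix. Each expert rounds its recent loss at every dyadic time scale, using offsets taken from the seed. The shortest scale on which the rounded values differ decides the winner. Letting short-term trends override long-term ones is related to the multi-scale method of Kapralov and Panigrahy (2011). Rounding with a shared offset is a standard device, used for example by Saks and Zhou (1999).

Theorem 1 limits the roulette architecture, and does not limit every private protocol. General secure computation can run fixed share by keeping a jointly held secret state. The theorem shows that deterministic local weights and one roulette per round cannot substitute for that state.

## 7. Conclusion

We determined how well a roulette can track when each expert sets its weight from its own losses. Without disclosure, periodic restarts are minimax optimal, and optimal static regret forces linear regret against one switch. With periodic disclosure, anchored forgetting is optimal up to a logarithmic factor.

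We have not settled whether independent private coins help against an oblivious environment, or whether Theorem 4 extends to three or more experts. The exact logarithmic factor for $n<T/S$ also remains open.

### Appendix: Proof of Theorem 4

Let $H=\lceil\log_2T\rceil$ and $\Delta=\sqrt{T/S}$. The seed consists of independent uniform variables $U_0,\dots,U_H$ in $[0,1)$. Let $L^j_{i,t}$ be the loss of expert $i$, before round $t$, in the dyadic block of length $2^j$ containing $t$. Define

$$c^j_{i,t}=\lfloor L^j_{i,t}/\Delta+U_j\rfloor\in\{0,\dots,T\},\qquad\phi_{i,t}=-(\ln T)\sum_{j=0}^Hc^j_{i,t}(T+1)^{H-j}.$$

If the two digit strings $(c^0,\dots,c^H)$ differ, the roulette selects the lexicographically smaller one except with probability at most $1/T$. Equal strings give a fair choice. We analyze the exact lexicographic rule, which changes the regret by at most 1.

Fix the losses and pad them with zeros to length $2^H$. Put $d_t=\ell_{2,t}-\ell_{1,t}$ and $D_t=\sum_{u<t}d_u$. Let $x_t$ be the probability of choosing expert 1 minus that of choosing expert 2, averaged over the seed. The expected loss in round $t$ is $(\ell_{1,t}+\ell_{2,t}-x_td_t)/2$.

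For a dyadic block $J=\{a,\dots,b\}$ with parent $J'$, define

$$y_J(z)=\Big[\frac{z-D_a}\Delta\Big]_{-1}^1,\qquad F_J(z)=y_J(z)+(1-|y_J(z)|)\,F_{J'}(z),$$

where $F_{J'}=0$ if $J$ is the root. At time $t\in J$, the two digits for $J$ differ with probability $|y_J(D_t)|$, and the sign of $y_J(D_t)$ says which is smaller. The offsets are independent, so $x_t=F_{\{t\}}(D_t)$.

Each $F_J$ takes values in $[-1,1]$. Its Lipschitz constant exceeds that of $F_{J'}$ by at most $2/\Delta$, so it is at most $2(H+1)/\Delta$.

Define the oriented integral $v(J)=\int_{D_a}^{D_{b+1}}F_J(z)\,dz$. It has three properties.

1. We have $v(J)\ge|\sum_{t\in J}d_t|-2\Delta$, because $F_J(z)=\operatorname{sign}(z-D_a)$ whenever $|z-D_a|\ge\Delta$.
2. If $J_1$ and $J_2$ are the children of $J'$, then $v(J_1)+v(J_2)\ge v(J')$. Indeed, $(F_J(z)-F_{J'}(z))(z-D_a)\ge0$ for each child $J$. So $v(J)$ is at least the integral of $F_{J'}$ between the same limits, and these two integrals add up to $v(J')$.
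3. We have $x_td_t\ge v(\{t\})-(H+1)/\Delta$, by the Lipschitz bound and $|d_t|\le1$.

Together they give, for every dyadic block $J$,

$$\sum_{t\in J}x_td_t\ge\Big|\sum_{t\in J}d_t\Big|-2\Delta-\frac{|J|(H+1)}\Delta .$$

So the expected regret on $J$ against either expert is at most $\Delta+|J|(H+1)/(2\Delta)$.

For a comparator with $S$ switches, the rounds $1,\dots,T$ can be partitioned into at most $2(S+1)(H+1)$ dyadic blocks on which it is constant. The total expected regret is therefore at most

$$1+(H+1)\Big(2(S+1)\Delta+\frac T{2\Delta}\Big)=O(\sqrt{ST}\ln T).\qquad\square$$
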